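# Relax-and-Cut in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Strictly Feasible Integral Problems with Small Coefficients

**Abstract.** Relax-and-cut methods dualize the constraints of a large family only when they are found to be violated. We study their complexity for 0-1 linear problems with a strictly feasible relaxation. The dualized inequalities, and those describing the convex hull of the Lagrangian subproblem, are assumed to have integer coefficients of polynomial magnitude. We show that the worst-case error bound constant of the dual function is polynomially related to the reciprocal of the smallest positive slack at a vertex of the relaxation. If the relaxation is an integral polytope, the dual problem is therefore polynomially well conditioned, whatever the costs and the number of constraints. For this case we give a relax-and-cut method, with subgradient and bundle variants, that finds an exact solution in polynomially many oracle calls. The subgradient variant runs in polynomial time, solves no linear system, and accepts any violated inequality from the separation routine. It separates fractional points with small denominators. We prove that separating only integer points can require exponentially many calls.

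## 1. Introduction

We are interested in the 0-1 problem

$$
\begin{cases}\max_p\ \langle c,p\rangle\\ p\in\mathcal Q\subseteq\{0,1\}^d\\ g_j(p):=\langle a_j,p\rangle-b_j\le 0,\quad j\in L:=\{1,\dots,n\}.\end{cases}\tag{1}
$$

Linear functions are easy to maximize over $\mathcal Q$, while the number $n$ of hard constraints may be exponential in $d$. Let $s_j:=-g_j$ be the slack of the $j$-th constraint, and let $s:=(s_j)_{j\in L}$. The Lagrangian dual of (1) is

$$
\min_{x\in\mathbb R^n_{\ge0}} f(x),\qquad f(x):=\max_{p\in\mathcal Q}\mathcal L(p,x),\qquad \mathcal L(p,x):=\langle c,p\rangle+\langle x,s(p)\rangle .\tag{2}
$$

Its optimal value $z$ is the maximum of $\langle c,\cdot\rangle$ over the polytope

$$
P:=\{p\in\operatorname{conv}\mathcal Q:\ s(p)\ge0\}.
$$

Relax-and-cut methods [Luc92, EGM94] work on (2) with a few multipliers at a time, and obtain new ones from a separation routine. Belloni and Sagastizábal [BS09] gave a convergence theory for the approach, with multipliers updated by a bundle method. They also proved finite termination for problems with the *integrality property*, under a condition on the output of the separation routine. Their argument gives no useful bound on the number of iterations, and they left the case of subgradient updates open. Asymptotic convergence of dynamic subgradient schemes was later studied in [ES08].

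This raises the question of whether relax-and-cut can be *efficient*. The ellipsoid method and its successors solve (2) in polynomial time [GLS88, DVZ22], but they repeatedly change the metric, which is the kind of work that relax-and-cut is meant to avoid. Simple methods for the oracle model, such as [DHHW22], need a number of steps polynomial in the reciprocal of the relative accuracy. For an exact solution, this is exponential in the encoding length of $c$.

Since $f$ is polyhedral, it satisfies an error bound [Hof52], and subgradient methods can be made to converge linearly [Pol69, Gof77, YL18]. The difficulty lies in the constant. Polynomial estimates are available under total unimodularity [MTA81, Hin24]. The closest result is that of Cole, Hertrich, Tao and Végh [CHTV24], whose first-order method for explicit linear programs is polynomial in the circuit imbalance of the matrix and in the logarithm of the costs. For families such as the blossom inequalities, both the number of rows and the circuit imbalance are exponential; see Section 7.1.

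In this paper we show that the conditioning of (2) is governed by the vertices of $P$ rather than by the submatrices of its description. Suppose that the hard constraints hold strictly at some point of $P$. Suppose also that they, and the inequalities describing $\operatorname{conv}\mathcal Q$, have integer coefficients of total magnitude at most $G$ per inequality. Our results are the following.

- The worst-case error bound constant of $f$ is polynomially related, in terms of $d$ and $G$, to the reciprocal of the smallest positive slack at a vertex of $P$. If $P$ is integral, the constant is at most $2(d+1)^2G$, for all $c$ and $n$ (Theorem 4).
- If $P$ is integral and $c$ is an integer vector, a relax-and-cut method with subgradient or bundle steps solves (1) exactly. The number of oracle calls is polynomial in $d$, $G$ and $\log\|c\|_1$, and does not depend on $n$. With subgradient steps, the same holds for the running time (Theorem 11).
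- The method separates points with denominators polynomial in $d$ and $G$. With denominators $o(d/\log d)$ and one inequality returned per call, no deterministic method is polynomial (Theorem 12).

Two other works derive polynomial algorithms from integrality. Chubanov [Chu14] solves explicit linear programs having a 0-1 optimal solution, using orthogonal projections. Chandrasekaran, Végh and Vempala [CVV16] give a polynomial cutting-plane method for perfect matchings, which solves a linear program in each round.

Section 2 introduces the oracles and assumptions, and Section 3 contains the error bound. The algorithm is stated in Section 4. Its dual and primal properties are proved in Sections 5 and 6. Section 7 gives applications and examples, and Section 8 closes the paper.

We write $|\cdot|$ for the Euclidean norm (or the cardinality of a set), $\|\cdot\|_1$ for the $\ell_1$-norm, and $e_i$ for the unit vectors. For $x\in\mathbb R^n$ we let $a(x):=\sum_{j\in L}x_ja_j$. The solution set of (2) is $X^*$. When the cost vector varies, we write $f_c$, $z(c)$ and $X^*(c)$.

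## 2. Oracles and problem constants

### 2.1. Available information

The problem is accessed through two procedures.

- Given $y\in[0,1]^d$, the *Separation Oracle* $SepOr(y)$ returns one hard constraint violated by $y$, or reports that $s(y)\ge0$. The choice among violated constraints is arbitrary.
- Given $x\ge0$ and $w\in\mathbb R^d$, the *Dual Evaluation* $DualEval(x,w)$ returns a maximizer of $\mathcal L(p,x)-\langle w,p\rangle$ over $p\in\mathcal Q$.

The first is the oracle of [BS09] with an empty exclusion set. The second is linear optimization over $\mathcal Q$. A multiplier vector is stored as the list of its nonzero entries, together with the corresponding inequalities.

### 2.2. Coefficients and slacks

**Assumption 1.** *There are finitely many affine functions $s_i=b_i-\langle a_i,\cdot\rangle$, indexed by a set $H$ disjoint from $L$, such that*

$$\operatorname{conv}\mathcal Q=\{p\in\operatorname{aff}\mathcal Q:\ s_i(p)\ge0,\ i\in H\}.$$

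*Moreover:*

(i) *for an integer $G\ge2$ and all $k\in L\cup H$, the data $(a_k,b_k)$ are integer and $\|a_k\|_1+|b_k|\le G$;*

(ii) *there are $p^\circ\in P$ and $\gamma\in(0,1]$ with $s_j(p^\circ)\ge\gamma$ for all $j\in L$.*

The inequalities in $H$ are used only in the analysis. No condition is placed on the equations defining $\operatorname{aff}\mathcal Q$. By (i), for all $p,q\in[0,1]^d$ and $x\in\mathbb R^n$,

$$
|s_k(p)|\le G,\qquad \langle x,s(p)-s(q)\rangle=\langle a(x),q-p\rangle\le\|a(x)\|_1\le G\|x\|_1 .\tag{3}
$$

The *smallest slack* of the problem is

$$
\xi:=\min\Big(\{1\}\cup\{s_k(v):\ k\in L\cup H,\ v\text{ a vertex of }P,\ s_k(v)>0\}\Big).
$$

Our dual results hold for any value of $\xi$. For exact solutions we use the integrality property of [BS09], required here for every linear objective.

**Assumption 2.** *All vertices of $P$ are integer points, and hence belong to $\mathcal Q$.*

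Under both assumptions, $\xi=1$. More generally, $\xi\ge1/m$ if the coordinates of each vertex have a common denominator at most $m$.

**Lemma 3.** *Let Assumption 1 hold. Every nonempty face $F$ of $P$ contains a point $\bar p$ such that, for each $k\in L\cup H$, either $s_k$ vanishes on $F$ or $s_k(\bar p)\ge\xi/(d+1)$. In particular, one can always take $\gamma=\xi/(d+1)$.*

*Proof.* Choose affinely independent vertices of $F$ that span $\operatorname{aff}F$. There are at most $d+1$ of them; let $\bar p$ be their average. If $s_k$ does not vanish on $F$, it is at least $\xi$ at one of these vertices and nonnegative at the others. For the last assertion take $F=P$, on which no $s_j$ with $j\in L$ vanishes. □

We use linear programming duality in the following form. Let $K$ be $H$ or $L\cup H$. If an affine function $\psi$ has minimum value $0$ on $\{p\in\operatorname{aff}\mathcal Q: s_k(p)\ge0,\ k\in K\}$, then

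$$
\psi=\sum_{k\in K}\nu_ks_k\quad\text{on }\operatorname{aff}\mathcal Q,\quad\text{for some }\nu\ge0.\tag{4}
$$

## 3. Conditioning of the dual function

### 3.1. An error bound

Let $\kappa^*$ be the smallest constant $\kappa$ such that

$$
\min_{x^*\in X^*(c)}\|x-x^*\|_1\le\kappa\,\big(f_c(x)-z(c)\big)\qquad\text{for all }c\in\mathbb R^d,\ x\in\mathbb R^n_{\ge0}.\tag{5}
$$

Adding a constant to the objective changes neither side of (5), so affine objectives are covered too.

To bound $\kappa^*$, we remove from $x$ as little weight as is needed to account for the duality gap, and then redistribute it. This minimal removal argument is adapted from Garber and Hazan [GH16], who apply it to convex combinations of vertices in the conditional gradient method; see also [BSh17]. Here vertices and inequalities exchange roles, and the multipliers of $H$ take part although they are never computed.

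**Theorem 4.** *Under Assumption 1,*

$$
\kappa^*\le\frac{d+1}{\xi}\Big(1+\frac G\gamma\Big),\qquad\text{and in particular}\qquad \kappa^*\le\frac{2(d+1)^2G}{\xi^2}.
$$

*Conversely, if $\xi<1$, then $\kappa^*\ge 1/(G\xi)$.*

*Proof.* Fix $c$ and $x\ge0$, and let $\varepsilon:=f(x)-z$ and $K:=L\cup H$. The affine function $f(x)-\mathcal L(\cdot,x)$ has minimum $0$ on $\operatorname{conv}\mathcal Q$. By (4), we can extend $x$ to a vector $\lambda\in\mathbb R^K_{\ge0}$ with

$$
f(x)-\langle c,\cdot\rangle=\sum_{k\in K}\lambda_ks_k\quad\text{on }\operatorname{aff}\mathcal Q.\tag{6}
$$

The left-hand side has minimum $\varepsilon$ on $P$. Hence $\Delta=\lambda$ is feasible in the linear program

$$
\begin{cases}\min_\Delta\ \|\Delta\|_1\\ \sum_{k\in K}\Delta_ks_k(v)\ge\varepsilon\quad\text{for every vertex }v\text{ of }P\\ 0\le\Delta\le\lambda .\end{cases}\tag{7}
$$

Let $\Delta$ solve (7), and put $\psi:=\sum_k\Delta_ks_k-\varepsilon$. Then $\psi\ge0$ on $P$. Since $\Delta\le\lambda$, identity (6) shows that $\psi$ vanishes at the maximizers of $\langle c,\cdot\rangle$ over $P$. Thus $F:=\{p\in P:\psi(p)=0\}$ is a nonempty face.

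If $\Delta_k>0$, then $s_k$ does not vanish on $F$. Otherwise we could slightly decrease $\Delta_k$: the constraints of (7) at the vertices of $F$ would be unaffected, and those at the other vertices are strict. At the point $\bar p\in F$ of Lemma 3, we therefore have

$$
\varepsilon=\sum_k\Delta_ks_k(\bar p)\ge\frac{\xi}{d+1}\|\Delta\|_1 .\tag{8}
$$

By (4), $\psi=\sum_{k\in K}\nu_ks_k$ on $\operatorname{aff}\mathcal Q$ with $\nu\ge0$. Evaluating at $p^\circ$ and using (3), we obtain

$$
\gamma\sum_{j\in L}\nu_j\le\psi(p^\circ)\le G\|\Delta\|_1.\tag{9}
$$

Let $\lambda^*:=\lambda-\Delta+\nu\ge0$, and let $x^*$ be its restriction to $L$. From (6),

$$z-\langle c,\cdot\rangle=\sum_{k\in K}\lambda^*_ks_k\quad\text{on }\operatorname{aff}\mathcal Q.$$

Hence $\mathcal L(p,x^*)=z-\sum_{i\in H}\lambda_i^*s_i(p)\le z$ for $p\in\mathcal Q$, so $x^*\in X^*$. By (8) and (9),

$$\|x-x^*\|_1\le\Big(1+\frac G\gamma\Big)\|\Delta\|_1\le\Big(1+\frac G\gamma\Big)\frac{d+1}{\xi}\,\varepsilon .$$

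This is the first bound. The second follows by taking $\gamma=\xi/(d+1)$.

For the converse, choose a vertex $v$ and an index $k$ with $s_k(v)=\xi<1$. Let $A:=\{l\in K:s_l(v)=0\}$. The function $\sum_{l\in A}s_l$ is positive at every other vertex of $P$. So, for large $M$, the objective $-s_k-M\sum_{l\in A}s_l$ is maximized over $P$ at $v$, and $z=-\xi$.

Set $x_j:=M$ for $j\in A\cap L$, set $x_k:=1$ if $k\in L$, and let all other entries be zero. Then $\mathcal L(\cdot,x)$ is a nonpositive combination of slacks from $H$, so $f(x)-z\le\xi$. It remains to show that $\|x-x^*\|_1\ge1/G$ for every $x^*\in X^*$. We have

$$z=f(x^*)\ge\mathcal L(v,x^*)=z+\langle x^*,s(v)\rangle .$$

Therefore $\langle x^*,s(v)\rangle=0$, and $v$ maximizes $\mathcal L(\cdot,x^*)$ over $\operatorname{conv}\mathcal Q$.

If $k\in L$, then $x^*_k=0$ while $x_k=1$, and we are done. If $k\in H$, write $v$ as a convex combination, with positive weights, of points of $\mathcal Q$. All of them maximize $\mathcal L(\cdot,x^*)$ and are tight for $A\cap H$. Since $s_k$ takes nonnegative integer values on $\mathcal Q$ and $0<s_k(v)<1$, two of these points satisfy $s_k(p)=0$ and $s_k(p')\ge1$. Then, by (3),

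$$
1\le\mathcal L(p,x)-\mathcal L(p',x)=\langle x-x^*,s(p)-s(p')\rangle\le G\|x-x^*\|_1 .\qquad\square
$$

### 3.2. The classical subgradient scheme

Theorem 4 applies at once to the traditional form of relax-and-cut with Polyak's stepsize, which uses the value $z$. Start from $x^0=0$. At iteration $\ell$, compute $p^\ell=DualEval(x^\ell,0)$. Keep the constraints with positive multipliers and add *all* those violated by $p^\ell$. Let $\sigma^\ell$ agree with $s(p^\ell)$ on these indices and be zero elsewhere. While $f(x^\ell)>z$, set

$$
x^{\ell+1}:=\max\Big\{0,\ x^\ell-\frac{f(x^\ell)-z}{|\sigma^\ell|^2}\,\sigma^\ell\Big\}.
$$

**Corollary 5.** *Under Assumption 1, for any $\kappa\ge\max\{1,\kappa^*\}$,*

$$
f(x^\ell)-z\le\sqrt n\,G\kappa\,\|c\|_1\exp\Big(-\frac{\ell}{2nG^2\kappa^2}\Big).
$$

*If Assumption 2 also holds, accuracy $\varepsilon$ is thus reached in a number of iterations polynomial in $n$, $d$, $G$ and $\log(\|c\|_1/\varepsilon)$.*

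*Proof.* We follow [Pol69]. The entries of $s(p^\ell)$ omitted from $\sigma^\ell$ are nonnegative and have zero multipliers. So, for $x^*\in X^*$,

$$\langle\sigma^\ell,x^\ell-x^*\rangle\ge\langle s(p^\ell),x^\ell-x^*\rangle\ge f(x^\ell)-z .$$

Let $r_\ell$ be the Euclidean distance from $x^\ell$ to $X^*$. Expanding the square and using (3) and (5),

$$r_{\ell+1}^2\le r_\ell^2-\frac{(f(x^\ell)-z)^2}{|\sigma^\ell|^2}\le\Big(1-\frac1{nG^2\kappa^2}\Big)r_\ell^2 .$$

Finally, $r_0\le\kappa(f(0)-z)\le\kappa\|c\|_1$ and $f(x^\ell)-z\le\sqrt n\,Gr_\ell$. □

This bound is of no use when $n$ is exponential. The next algorithm removes the dependence on $n$. It also needs neither $z$ nor a list of all violated inequalities.

## 4. The algorithm

The method works in phases, each ending with a serious step. A phase starts from a stability center $\hat x$ and a bound $\varepsilon\ge f(\hat x)-z$.

As in Lagrangian decomposition [GK87], we use two copies of the primal variable. The copy $p\in\mathcal Q$ is produced by the Dual Evaluation, and the copy $y\in[0,1]^d$ is separated. They are linked by a price $\rho w\in\mathbb R^d$. By (5), the scale $\rho$ can be taken proportional to $\varepsilon$. All null steps then take place in the fixed set

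$$
D:=[0,1]^d\times W,\qquad W:=\{w\in\mathbb R^d:\|w\|_1\le1\},
$$

whose points we denote by $\zeta=(y,w)$.

**Algorithm 6 (Scaled Relax-and-Cut Method).**

**Initialization.** *Let $c\ne0$ and $tol>0$. Take an integer $\kappa\ge\max\{1,\kappa^*\}$, and take $\gamma$ as in Assumption 1 with $1/\gamma$ integer. Set*

$$
\delta:=\frac{\gamma}{48\kappa G},\qquad N:=\frac{2G}{\delta},\qquad\mu:=\frac{2(G^2+d)}{\delta},\qquad\hat x:=0,\qquad\varepsilon:=\|c\|_1 .
$$

**Step 0. (New Phase)** *Set $t:=1$, $\zeta^1=(y^1,w^1):=(0,0)$, $\mathcal B:=\emptyset$, and*

$$\rho:=3\kappa G\varepsilon,\qquad R:=\{\Delta\in\mathbb R^n:\ 0\le\Delta\le\hat x,\ \|\Delta\|_1\le2\kappa\varepsilon\}.$$

**Step 1. (Separation)** *Let $q^t:=\lfloor Ny^t\rfloor/N$. If $SepOr(q^t)$ returns a constraint $j_t$, define the cut $\varphi_t(y,w):=-s_{j_t}(y)$ and go to Step 3.*

**Step 2. (Dual Evaluation)** *Compute $p^t:=DualEval(\hat x,\rho w^t)$ and a maximizer $\Delta^t$ of $\langle\Delta,s(q^t)\rangle$ over $\Delta\in R$. Define the cut*

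$$
\varphi_t(y,w):=\langle w^t,p^t-y\rangle+\langle w,q^t-p^t\rangle+\frac1\rho\langle\Delta^t,s(y)-s(q^t)\rangle .\tag{10}
$$

**Step 3. (Iterate Generation)** *Add $\varphi_t$ to $\mathcal B$, and let $\zeta^{t+1}$ solve*

$$
\min_{\zeta\in D}\ \max_{\varphi\in\mathcal B}\varphi(\zeta)+\frac\mu2|\zeta-\zeta^t|^2 .\tag{11}
$$

*Let $\hat\varphi_t\in\operatorname{conv}\mathcal B$ be the aggregate cut defined by the optimal multipliers of (11).*

**Step 4. (Test and Bundle Management)** *Let $\Phi_t:=\frac1t\sum_{\tau\le t}\hat\varphi_\tau$. If $\min_D\Phi_t<-\delta$, make a* null step: *replace $\mathcal B$ by any finite subset of $\operatorname{conv}\mathcal B$, possibly empty, increase $t$ by one, and go to Step 1.*

**Step 5. (Serious Step)** *Write $\Phi_t=\sum_{\tau\le t}\alpha_\tau\varphi_\tau$, with the convex weights produced by aggregation. Let $E$ be the set of iterations of this phase that executed Step 2. With $\Lambda:=\sum_{\tau\in E}\alpha_\tau$, set*

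$$
x^+:=\hat x-\sum_{\tau\in E}\frac{\alpha_\tau}{\Lambda}\Delta^\tau+\rho\sum_{\tau\notin E}\frac{\alpha_\tau}{\Lambda}e_{j_\tau},\qquad
\hat\pi:=\sum_{\tau\in E}\frac{\alpha_\tau}{\Lambda}q^\tau .\tag{12}
$$

*If $\varepsilon\le tol$, stop with $(x^+,\hat\pi)$. Otherwise set $\hat x:=x^+$ and $\varepsilon:=\varepsilon/4$, and go to Step 0.* □

Some comments are in order.

- If the bundle is emptied at every null step, then $\hat\varphi_t=\varphi_t$, and $\zeta^{t+1}$ is the projection of $\zeta^t-\nabla\varphi_t/\mu$ onto $D$. We call this the *subgradient variant*. The projection is computed by clipping and sorting, and the minimum in Step 4 is explicit.
- The vector $\Delta^t$ is found greedily. Weight is withdrawn from the constraints with the largest slack at $q^t$, up to the budget $2\kappa\varepsilon$.
- Optionally, Carathéodory's theorem lets us replace $x^+$ by a vector with at most $d+1$ nonzero entries and the same function $\mathcal L(\cdot,x^+)$. This requires Gaussian elimination. It affects none of the iteration bounds, and we do not include it in the subgradient variant.
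- Switching between feasibility and objective steps goes back to [Pol67]. The function $\Phi_t$ is an accuracy certificate in the sense of [NOR10].

## 5. Convergence Analysis. Dual Results

We first show that the length of a phase does not depend on $c$, $\varepsilon$ or $n$.

**Lemma 7.** *Under Assumption 1, every phase of Algorithm 6 reaches Step 5 after at most*

$$T:=4(d+1)(G^2+d)/\delta^2$$

*iterations.*

*Proof.* We claim that every cut satisfies

$$
\varphi_t(\zeta^t)\ge-G/N\qquad\text{and}\qquad|\nabla\varphi_t|^2\le G^2+d .\tag{13}
$$

For a cut from Step 1, this holds because $s_{j_t}(q^t)<0$, $\|a_{j_t}\|_1\le G$, and the coordinates of $y^t$ and $q^t$ differ by at most $1/N$.

For a cut from Step 2, let $h:=w^t+a(\Delta^t)/\rho$. Then $\|h\|_1\le5/3$ by (3). The gradient of (10) is $(-h,\ q^t-p^t)$, and $\varphi_t(\zeta^t)=\langle h,q^t-y^t\rangle$. Since $G\ge2$, the claim follows.

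Let $v_t$ be the optimal value of (11). As $\varphi_t\in\mathcal B$, (13) gives

$$
v_t\ge\varphi_t(\zeta^t)-\frac{|\nabla\varphi_t|^2}{2\mu}\ge-\frac\delta2-\frac\delta4 .
$$

By the optimality conditions of (11), the point $\zeta^{t+1}$ also minimizes $\hat\varphi_t+\frac\mu2|\cdot-\zeta^t|^2$ over $D$, with the same value $v_t$. Strong convexity then yields

$$
\hat\varphi_t(\zeta)+\frac\mu2|\zeta-\zeta^t|^2\ge v_t+\frac\mu2|\zeta-\zeta^{t+1}|^2\qquad\text{for all }\zeta\in D.
$$

Sum these inequalities and use $|\zeta-\zeta^1|^2\le d+1$ to get

$$\Phi_t(\zeta)\ge-\frac{3\delta}4-\frac{\mu(d+1)}{2t}.$$

For $t=T$, the right-hand side equals $-\delta$. □

The next lemma measures the progress of a serious step. It allows a perturbation $u$ of the costs, which will give the primal result of Section 6.

**Lemma 8.** *Let Assumption 1 hold, and suppose that a phase starts with $\hat x\ge0$ and $f(\hat x)-z\le\varepsilon$. Then $\Lambda\ge\gamma/4$, $x^+\ge0$, and*

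$$
f(x^+)+\langle u,\hat\pi\rangle\le z(c+u)+\frac\varepsilon4\qquad\text{whenever }\|u\|_1\le\varepsilon .\tag{14}
$$

*Proof.* At $(p^\circ,0)\in D$, cuts from Step 1 are at most $-\gamma$. By (3), cuts from Step 2 are at most $1+2/3<2$ there. The test in Step 4 gives

$$-\delta\le2\Lambda-\gamma(1-\Lambda)\le3\Lambda-\gamma .$$

Since $\delta\le\gamma/4$, we obtain $\Lambda\ge\gamma/4$. So (12) is well defined, and $x^+\ge0$ because each $\Delta^\tau\le\hat x$.

Now fix $u$. The values of $\langle u,\cdot\rangle$ on the unit cube form an interval of length $\|u\|_1$, so $f_{c+u}(\hat x)-z(c+u)\le2\varepsilon$. By (5), there is $x^*\in X^*(c+u)$ with $\|x^*-\hat x\|_1\le2\kappa\varepsilon$. Define

$$
w^*:=\frac{a(x^*-\hat x)-u}{\rho},\qquad\Delta^*:=\max\{0,\hat x-x^*\}.
$$

Then $\|w^*\|_1\le(2\kappa G+1)\varepsilon/\rho\le1$ and $\Delta^*\in R$.

Let $\tau\in E$ and $p\in\mathcal Q$. The optimality of $p^\tau$ and the identity in (3) give, respectively,

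$$
\begin{aligned}
\rho\langle w^\tau,p^\tau-p\rangle&\le\mathcal L(p^\tau,\hat x)-\mathcal L(p,\hat x),\\
\rho\langle w^*,q^\tau-p^\tau\rangle&=\langle x^*-\hat x,\ s(p^\tau)-s(q^\tau)\rangle+\langle u,p^\tau-q^\tau\rangle .
\end{aligned}
$$

Substituting in (10) and regrouping, we find

$$
\begin{aligned}
\rho\,\varphi_\tau(p,w^*)\le{}&\big[\mathcal L(p^\tau,x^*)+\langle u,p^\tau\rangle\big]-\mathcal L(p,\hat x-\Delta^\tau)-\langle u,q^\tau\rangle\\
&+\langle\hat x-x^*-\Delta^\tau,\ s(q^\tau)\rangle .
\end{aligned}
$$

The bracket is at most $f_{c+u}(x^*)=z(c+u)$. Since Step 2 was executed, $s(q^\tau)\ge0$. The last term is thus at most $\langle\Delta^*-\Delta^\tau,s(q^\tau)\rangle$, which is nonpositive by the choice of $\Delta^\tau$. Hence

$$
\rho\,\varphi_\tau(p,w^*)\le z(c+u)-\mathcal L(p,\hat x-\Delta^\tau)-\langle u,q^\tau\rangle\qquad(\tau\in E).
$$

For $\tau\notin E$, we have $\rho\,\varphi_\tau(p,w^*)=-\rho\,s_{j_\tau}(p)$. Multiply these relations by $\alpha_\tau/\Lambda$ and add them. Since $\mathcal L(p,\cdot)$ is affine, (12) and the test in Step 4 yield

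$$
-\frac{\rho\delta}\Lambda\le\frac\rho\Lambda\Phi_t(p,w^*)\le z(c+u)-\mathcal L(p,x^+)-\langle u,\hat\pi\rangle .
$$

Finally, $\rho\delta/\Lambda\le12\kappa G\varepsilon\delta/\gamma=\varepsilon/4$. Maximizing over $p\in\mathcal Q$ proves (14). □

**Theorem 9.** *Let Assumption 1 hold. For any Separation Oracle and any bundle management in Step 4, the multiplier $x^k$ produced by the $k$-th serious step of Algorithm 6 satisfies*

$$f(x^k)-z\le4^{-k}\|c\|_1 .$$

*With $\kappa=\lceil2(d+1)G/(\gamma\xi)\rceil$, each phase makes at most*

$$
T=O\Big(\frac{d^3G^4(G^2+d)}{\gamma^4\xi^2}\Big)
$$

*calls to each oracle. All separated points lie in $\frac1N\mathbb Z^d$, with $N=O\big(dG^3/(\gamma^2\xi)\big)$.*

*Proof.* Initially $f(0)-z\le\|c\|_1$. The first assertion follows by induction from Lemma 8 with $u=0$. The stated $\kappa$ is admissible by Theorem 4, and it gives $1/\delta=O(dG^2/(\gamma^2\xi))$. The bounds now follow from Lemma 7 and the definition of $N$. □

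*Remark 10.* Some separation routines accept only points of $\operatorname{conv}\mathcal Q$. In that case, let Step 1 choose $q^t\in\operatorname{conv}\mathcal Q$ such that

$$\langle y^t-q^t,p-q^t\rangle\le\delta/(2\mu)\qquad\text{for all }p\in\mathcal Q,$$

and overwrite $y^t$ by $q^t$. The conditional gradient method finds such a point with $O(d\mu/\delta)$ linear optimizations over $\mathcal Q$ [Jag13]. In Step 4, minimize over $\operatorname{conv}\mathcal Q\times W$.

Now $\varphi_t(\zeta^t)\ge0$, while the overwriting increases $\frac\mu2|\zeta-\zeta^t|^2$ by at most $\delta/2$ for $\zeta\in\operatorname{conv}\mathcal Q\times W$. So Lemma 7 remains valid. So does Lemma 8, whose proof evaluates $\Phi_t$ only on this set.

## 6. Polynomial termination. Primal Results

For an integer vector $c$, we break ties by passing to

$$\tilde c:=2^dc+(1,2,\dots,2^{d-1}).$$

Distinct 0-1 points have distinct $\tilde c$-values. Over any set of 0-1 points, the maximizer of $\tilde c$ also maximizes $c$.

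**Theorem 11.** *Let Assumptions 1 and 2 hold, and let $c\in\mathbb Z^d$. Apply Algorithm 6 to $\tilde c$, with $tol=1$ and $\kappa=2(d+1)G/\gamma$; the value $\gamma=1/(d+1)$ is always admissible. Then:*

(i) *The algorithm stops after*

$$O\Big(\gamma^{-4}d^3G^4(G^2+d)\big(d+\log(1+\|c\|_1)\big)\Big)$$

*oracle calls.*

(ii) *Rounding $\hat\pi$ to the nearest integer point gives a solution $p^*$ of (1). The final multiplier certifies its optimality, since $f_{\tilde c}(x^+)\le\langle\tilde c,p^*\rangle+1/4$.*

(iii) *In the subgradient variant, the number of bit operations outside the oracles, and the length of each oracle input, are polynomial in $d$, $G$, $1/\gamma$ and $\log(1+\|c\|_1)$.*

*Proof.* Here $\xi=1$, so the parameters are admissible by Lemma 3 and Theorem 4. There are $\lceil\log_4\|\tilde c\|_1\rceil+1$ phases, and $\|\tilde c\|_1\le2^d(1+\|c\|_1)$. Item (i) follows from Theorem 9.

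Let $p^*$ be the vertex of $P$ that maximizes $\tilde c$. By Assumption 2, it solves (1), and the $\tilde c$-value of every other vertex is smaller by at least $1$. In the last phase $\varepsilon\le1$. So for $u=\pm\varepsilon e_i$, the point $p^*$ is still optimal for $\tilde c+u$, that is,

$$z(\tilde c+u)=z(\tilde c)+\langle u,p^*\rangle .$$

Combining (14) with $f_{\tilde c}(x^+)\ge z(\tilde c)$ gives $\langle u,\hat\pi-p^*\rangle\le\varepsilon/4$. Hence $|\hat\pi_i-p_i^*|\le1/4$ for all $i$. The bound on $f_{\tilde c}(x^+)$ is (14) with $u=0$. This proves (ii).

For (iii), each phase adds at most $T$ entries to the support of $\hat x$, so the number of arithmetic operations is polynomial. It remains to bound the size of the numbers.

Let $m$ be a common denominator of $\hat x$ and $\varepsilon$. The greedy vectors $\Delta^\tau$ have denominator $m$, and $\alpha_\tau/\Lambda=1/|E|$ in the subgradient variant. So $x^+$ and $\varepsilon/4$ have the common denominator $4m|E|\le4mT$. Also $\|x^+\|_1\le\|\hat x\|_1+4\rho/\gamma$. All stability centers therefore have polynomial length.

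Within a phase, $\zeta^t$ starts at $0$ and stays in $D$. A gradient step multiplies a common denominator of $\zeta^t$ by the integer $\mu N(m\rho)$. The projection multiplies it by an integer at most $d$. Since a phase has at most $T$ iterations, all iterates and cuts have polynomial length. □

### 6.1. The case of separation at coarse points

Traditional relax-and-cut separates only Lagrangian solutions. An example in [BS09] shows that the most violated inequalities at such points may never include the right one. The oracle $SepOr(y,J)$ of that paper avoids this by returning a violated inequality outside a given set $J$, whenever there is one.

We now show that this stronger oracle does not make integer separation efficient. Below, an algorithm learns about the hard constraints only through $SepOr(y,J)$. Each call returns at most one inequality, and $J$ may be any set of inequalities returned earlier.

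**Theorem 12.** *Let $d$ be a multiple of $4$, and let $m$ be a positive integer with $k:=\lfloor d/(4m)\rfloor\ge2$. Consider a deterministic algorithm that separates only points of $[0,1]^d$ whose nonzero coordinates are at least $1/m$. Suppose it finds the optimal value of every instance with $\mathcal Q=\{0,1\}^d$ and $c=(1,\dots,1)$ that satisfies Assumptions 1 and 2 with $G=2d$ and $\gamma=1$. Then, for some such instance and some valid oracle, it makes at least $2^k$ calls.*

*Proof.* Let $V:=\{1,\dots,d\}$ and $p(S):=\sum_{i\in S}p_i$. The base instance has the hard constraints

$$p(V)\le k-1,\qquad p(S)\le k-1\quad(|S|=d/2).$$

Its polytope $P_0$ is integral, with optimal value $k-1$. For each $k$-set $U\subset V$, a second instance has the constraints

$$
\begin{aligned}
p(S)&\le k-1&&(|S|=d/2,\ S\not\supseteq U),\\
p(V)-p_i&\le k-1&&(i\in U),\\
p(V)+p_i&\le k&&(i\notin U).
\end{aligned}
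$$

All these instances satisfy Assumption 1 with $p^\circ=0$, $\gamma=1$ and $G=2d$.

We claim that the polytope $P_U$ of the second instance is the convex hull of $P_0$ and the incidence vector $\chi_U$. It clearly contains both. Conversely, let $p\in P_U\setminus P_0$ and $\theta:=p(V)-(k-1)>0$. Then $\theta\le p_i$ for $i\in U$, and $\theta\le1-p_i$ for $i\notin U$. If $\theta=1$, then $p=\chi_U$. Otherwise $(p-\theta\chi_U)/(1-\theta)$ lies in the unit cube and has coordinate sum $k-1$, so it belongs to $P_0$. Thus $P_U$ is integral, with optimal value $k$.

Run the algorithm on the base instance with the following oracle. If $y(V)\le k-1$, report that nothing is violated. Otherwise there is a set $S_0$ of size $d/4$ with $y(S_0)>k-1$. Indeed, take a set containing the support of $y$ if possible, and otherwise take any $d/4\ge mk$ elements of the support. The set $S_0$ has $\binom{3d/4}{d/4}\ge3^{d/4}>2^k$ supersets $S$ of size $d/2$. During the first $2^k$ calls, the oracle can therefore return a violated inequality $p(S)\le k-1$ that it has not returned before.

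Each returned set $S$ contains at most a fraction $2^{-k}$ of all $k$-sets. If the algorithm stops after fewer than $2^k$ calls, some $k$-set $U$ is contained in none of them. Every answer is then also valid for the instance $P_U$, which has a different optimal value. This contradicts the correctness of the algorithm. □

In particular, separating only points of $\mathcal Q$ requires $2^{d/4}$ calls in the worst case. Separating averages of $o(d/\log d)$ such points, with equal weights, still requires superpolynomially many.

## 7. Examples

### 7.1. Problems covered

*General 0-1 polytopes.* Take $\mathcal Q=\{0,1\}^d$, so that a Dual Evaluation only checks signs. Theorem 11 then applies to every full-dimensional 0-1 polytope described by nontrivial integer inequalities with polynomially bounded coefficients. For these polytopes, a subgradient method reduces optimization in polynomial time to separation of the given inequalities.

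*Weighted matroid intersection.* Let $\mathcal Q$ consist of the independent sets of one matroid. Let the hard constraints be the rank inequalities, for nonempty sets, of a second loopless matroid. Then $P$ is integral [Edm70], $G=2d$, and $p^\circ=0$ gives $\gamma=1$. The Dual Evaluation is the greedy algorithm, and separation is polynomial [Cun84].

*Weighted matching.* For a graph with $r$ nodes and $d$ edges, take $\mathcal Q=\{0,1\}^d$ and dualize the degree and blossom inequalities. Then $P$ is integral [Edm65], $G=d+r$, and $\gamma=1$. Separation is polynomial [PR82].

This example also shows how the vertices and the matrix can differ. In a complete graph, restrict the blossom inequalities to all but one of the edges at a fixed node. Every nonzero 0-1 vector of length $r-2$ appears as a row. The constraint matrix thus has square submatrices whose inverses have exponentially large entries [AV97], so its circuit imbalance is exponential. Nevertheless, $\kappa^*\le(d+1)(d+r+1)$.

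### 7.2. The role of the assumptions

Each of the following examples keeps the hard constraints small and gives up one other hypothesis. In each of them, $\kappa^*$ is exponential.

*Integrality for one objective is not enough.* Let $\mathcal Q=\{0,1\}^d$ and $g_j=p_j-2p_{j+1}$ for $j<d$. Assumption 1 holds with $G=3$, $p^\circ=(1,\dots,1)$ and $\gamma=1$. For $c=e_1-2^de_d$, the only maximizer over $P$ is the integer point $0$, and $f(0)-z=1$. Every dual solution has $x_1\ge1$ and $x_j\ge2x_{j-1}$ for $1<j<d$. So $\kappa^*\ge2^{d-2}$.

*Strict feasibility is needed.* Let $\mathcal Q=\{0,1\}^d$, $g_1=p_1$, and $g_j=p_j-2p_{j-1}$ for $1<j\le d$. Then $P=\{0\}$ is integral. For $c=e_d$, we have $f(0)-z=1$. Every dual solution has $x_d\ge1$ and $x_j\ge2x_{j+1}$ for $j<d$. So $\kappa^*\ge2^{d-1}$.

*The description of $\operatorname{conv}\mathcal Q$ matters.* Let $d=2n$ and $g_j=p_j+p_{n+j}-1$. Let $\mathcal Q$ contain all feasible 0-1 points. For each $j$, add one 0-1 point with $g(p)=e_j-e_{j-1}-e_{j-2}$, where terms with nonpositive indices are omitted. Then $P$ is a product of integral triangles, and $\gamma=1$.

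Define $\lambda_j:=1+\lambda_{j-1}+\lambda_{j-2}$ with the same convention, and take the objective $\langle\lambda,g(p)\rangle$. Then $z=0$ and $f(0)=1$. Suppose $f(x)=0$, and let $h:=\lambda-x$. Feasible points with $g(p)=-e_j$ show that $h\ge0$. The added points show that $h_j\le h_{j-1}+h_{j-2}$. Hence $h=0$, and $\kappa^*\ge\|\lambda\|_1$, which grows like the Fibonacci numbers.

## 8. Concluding Remarks

For strictly feasible problems whose hard and easy constraints have small integer coefficients, one quantity controls the worst-case conditioning of the Lagrangian dual: the smallest positive slack at a vertex of $P$. When $P$ is integral, this has two consequences.

- With the optimal value known and all violated inequalities dualized, the classical subgradient scheme converges linearly at a rate polynomial in $n$, $d$ and $G$.
- For any $n$ and any Separation Oracle, Algorithm 6 solves the primal problem in polynomially many calls, with subgradient or bundle steps.

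Algorithm 6 differs from the Dynamic Bundle Method of [BS09]. It perturbs the Lagrangian costs and separates a stabilized fractional point. Theorem 12 shows that some use of fractional points cannot be avoided. We do not know whether the method of [BS09], applied to its aggregate primal points, admits a polynomial bound.

The Linear Ordering and Traveling Salesman relaxations tested in [BS09] are not integral in general, and we claim no polynomial bound for them. Our exponents are also much larger than those of the best cutting-plane methods, and we report no computational results. Reducing these exponents while keeping the iterations equally simple is a natural next step.
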